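# Limit Laws for a Parallel Robbins–Monro Method Whose Computation Times May Have Infinite Mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu and Yin proved asymptotic normality for a parallel Robbins–Monro algorithm with bounded computation times. We allow each processor either to obey a law of large numbers (index 1) or to have independent computation times with a power tail of index less than 1. The gains are of order $1/k$ at a processor's $k$th iteration, and the noise satisfies an invariance principle given the schedule. Let $\alpha$ be the smallest index. If the algorithm converges and a certain Lyapunov exponent is below $-\alpha/2$, the error at time $t$, multiplied by $t^{\alpha/2}$, tends in law to a normal mixture. For equal indices and independent nondegenerate noise, the condition on the exponent is also necessary. In that setting, with $r$ processors, large gains produce a limit law for every positive definite quadratic objective if and only if $\alpha\ge 1-1/r$.

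## §1. Introduction

In parallel stochastic approximation, the components of the state are updated by processors that work at their own pace. Kushner and Yin [2] studied such a scheme with random computation times. Zhu and Yin [1] obtained its convergence speed and asymptotic normality. They assumed bounded computation times and a symmetric linearization whose eigenvalues are large compared with the bound.

Later work allows more asynchrony. Borkar [3] and Yu, Wan and Sutton [4] prove convergence when every component is updated a positive fraction of the time. Redder, Ramaswamy and Karl [5] prove it when the delays have a uniformly bounded moment of some positive order. For averaged iterates, Duchi, Chaturapruek and Ré [6] obtain asymptotic normality under a delay moment of order above two. Rubtsov et al. [7] obtain Gaussian approximation rates for Q-learning under uniformly ergodic sampling.

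These hypotheses fail for power tails of index below one. At time $t$, a processor has then typically been occupied with its current task for a time of order $t$. The relative update frequencies fluctuate forever, and there is no averaged drift. We know of no earlier limit law for the algorithm in this situation.

We replace the averaged drift by a linear system driven by random clocks. Its top Lyapunov exponent $\gamma$ takes over the role of the largest eigenvalue. Under the conditions of Section 2, a convergent algorithm with $\gamma<-\alpha/2$ has a mixed normal limit at rate $t^{-\alpha/2}$. For equal indices and independent nondegenerate noise, no such limit exists when $\gamma\ge-\alpha/2$. When the means are finite, the result removes the boundedness and symmetry assumptions of [1] and has the form familiar from the classical theory. The main novelty is the case of infinite means, including the threshold $1-1/r$.

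Several ideas come from elsewhere. Mittag-Leffler mixtures of normal laws are well known for null recurrent processes [8]. Lemma 1 is an elementary variant of the renewal approximation of Fisher and Talet [9]. Lemma 3 uses the fact that a processor has only one unfinished computation, as do Mishchenko et al. [10]. Lemma 4 is in the spirit of known estimates for products of projections [11]. The converse in Theorem 2 follows an idea of Bougerol and Picard [12], and Lemma 7 is related to Hawkes's intersection criterion [13].

Section 2 gives the algorithm and the conditions. Section 3 treats convergence and its speed, Section 4 the limit law, and Section 5 the choice of gains.

## §2. The Algorithm

Processor $i\le r$ controls the component $x^i$ and needs time $y_k^i>0$ for its $k$th iteration. Put
$$\tau_0^i=0,\qquad \tau_k^i=y_1^i+\dots+y_k^i,\qquad N_i(t)=\max\{k:\tau_k^i\le t\}.$$
The initial value $x(0)$ is deterministic. The component $x^i(t)$ is right continuous and changes only at the times $\tau_k^i$, according to
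$$x^i(\tau_k^i)=x^i(\tau_{k-1}^i)+\varepsilon_k^i\big[b^i(x(\tau_{k-1}^i))+\xi_k^i\big].\tag{2.1}$$
Let $\mathcal G$ be the $\sigma$-field generated by the schedule $\{y_k^i\}$. We use the following conditions.

**(A1)** Each processor is of one of two types.

- *Regular:* $\tau_k^i/k\to\mu_i$ a.s. for a constant $\mu_i\in(0,\infty)$. We then put $\alpha_i=1$.
- *Heavy:* the $y_k^i$ are i.i.d. with $P(y_1^i>t)\sim c_it^{-\alpha_i}$, where $c_i>0$ and $0<\alpha_i<1$.

The sequences of different heavy processors are independent. The gains $\varepsilon_k^i>0$ are $\mathcal G$-measurable and nonincreasing in $k$, and $k\varepsilon_k^i\to a_i$ a.s. for constants $a_i>0$.

**(A2)** $\xi_k^i=\phi_k^i+\psi_k^i$, where $\sqrt k\,\psi_k^i\to0$ a.s. Put $M_n^i=\sum_{k\le n}\phi_k^i$. For almost every schedule,
$$\sup_n n^{-1/2}E\Big[\max_{k\le n}|M_k^i|\,\Big|\,\mathcal G\Big]<\infty,$$
and, given $\mathcal G$, the process $(n^{-1/2}M^i_{[n\cdot]})_{i\le r}$ converges weakly to $(\sigma_iW_i)_{i\le r}$. Here the $\sigma_i\ge0$ are constants and the $W_i$ are independent standard Brownian motions.

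**(A3)** $b$ is continuous and $b(x)=Dx+o(|x|)$ at $0$, for a real matrix $D$.

**(A4)** $x(t)\to0$ a.s.

**Remark.** The gain $1/\tau^i_{k-1}$ of [1] satisfies (A1) for a regular processor, with $a_i=1/\mu_i$. For a heavy processor it is summable, and one should use, for example, $a_i/k$.

Condition (A2) covers the moving-average noise of [1, (A4)–(A5)], by Doob's inequality and the Lindeberg invariance principle. As in the limit theorems of [1], it is not intended for computation times that depend on the noise.

Consistency is imported in [1] from earlier work. Here Theorem 1 proves (A4) in two main cases. Theorems 1(a) and 2(a) use (2.1) only at large times, so finitely many truncations, as in [1], do not affect them.

Throughout, $\alpha=\min_i\alpha_i$. The letters $C,c$ denote positive constants, and $K$ denotes an a.s. finite random variable that does not depend on time. All three may change from line to line.

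For a regular processor, put $L_i(t)=t/\mu_i$. For a heavy one, let $S_i$ be a stable subordinator with Lévy tail $c_it^{-\alpha_i}$, and put $L_i(t)=\inf\{l:S_i(l)>t\}$. The $S_i$ are independent. Define
$$u_i(s)=\log L_i(e^s),\qquad g_i(s)=u_i(s)-\alpha_is,\qquad U(p,q)=\sum_i[u_i(q)-u_i(p)].$$
The *clocks* $u_i$ are continuous and nondecreasing on $\mathbb R$.

**Lemma 1.** *The process $g=(g_i)$ is stationary and mixing, and $E|g(0)|<\infty$. Under (A1), after adjoining independent random variables, the $S_i$ can be chosen so that a.s., for every $\delta>0$ and all large $s$,*
$$u_i(s-\delta)-\delta\le\log N_i(e^s)\le u_i(s+\delta)+\delta.\tag{2.2}$$

*Proof.* Regular processors are immediate. Consider a heavy one and drop the index on $S,L,y,\tau$.

A shift of $g_i$ corresponds to the scaling $S\mapsto\lambda^{-1/\alpha_i}S(\lambda\,\cdot)$, which preserves the law. As $\lambda\to\infty$, the variable $\lambda^{-1/\alpha_i}S(\lambda l)$ differs by $o_P(1)$ from $\lambda^{-1/\alpha_i}[S(\lambda l)-S(l_0)]$, which is independent of $S$ on $[0,l_0]$. Hence the scaling flow is mixing, and so is a product of such flows. Integrability holds because $L(1)$ has the law of $S(1)^{-\alpha_i}$ and $E|\log S(1)|<\infty$.

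By the quantile transform, write $y_k=Q(J_k)$. Here the $J_k$ are i.i.d. with $P(J_k>t)=c_it^{-\alpha_i}$ for $t\ge c_i^{1/\alpha_i}$, and $Q$ is nondecreasing with $Q(t)/t\to1$. Take independent unit-rate Poisson points $\pi_k$. Take also an independent driftless subordinator $S^0$ whose Lévy measure is that of $S$ restricted to $(0,c_i^{1/\alpha_i})$. Then
$$S(l)=S^0(l)+\sum_{\pi_k\le l}J_k$$
has the required law.

For every $\eta>0$ we have $|y_k-J_k|\le\eta J_k+C_\eta$. Also, a.s., $k^{-1}\sum_{j\le k}J_j\to\infty$, $\pi_k/k\to1$ and $S^0(\pi_k)=O(k)$. Thus $\tau_k/S(\pi_k)\to1$. For large $t$ and $k=N_i(t)$, it follows that $S(\pi_k)\le e^\delta t$ and $S(\pi_{k+1})>e^{-\delta}t$. Hence $\pi_k\le L(e^\delta t)$ and $\pi_{k+1}\ge L(e^{-\delta}t)$, which gives (2.2). ∎

We include the adjoined variables in $\mathcal G$. This does not change the conditional law of the noise. By Lemma 1,
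$$E[u_i(q)-u_i(p)]=\alpha_i(q-p),\qquad u_i(s)=\alpha_is+o(|s|)\quad\text{a.s.}$$

Let $\Phi(s,p)$, $s\ge p$, solve
$$d_s\Phi(s,p)=\operatorname{diag}(a_i\,du_i(s))\,D\,\Phi(s,p),\qquad\Phi(p,p)=I.$$
Gronwall's inequality gives $\|\Phi(s,p)^{\pm1}\|\le e^{CU(p,s)}$. By the subadditive ergodic theorem [14], there is a finite constant
$$\gamma=\inf_n\frac1nE\log\|\Phi(n,0)\|=\lim_n\frac1nE\log\|\Phi(n,0)\|=\lim_n\frac1n\log\|\Phi(0,-n)\|\quad\text{a.s.}\tag{2.3}$$
Any operator norm may be used here. The exponent depends only on $D$, the $a_i$ and the $\alpha_i$.

## §3. $x(t)=o(t^{-\kappa})$

Conditions (A1)–(A3) are in force in this section. We work in logarithmic time and write $X(s)=x(e^s)$. Put
$$Y_i(n)=1+n^{-1/2}\sum_{j\ge0}2^{-j}\max_{k\le2^{j+1}n}|M_k^i|.$$

**Lemma 2.** *Almost surely, $\sup_nE[Y_i(n)\mid\mathcal G]<\infty$, $Y_i(n)=O(\log^2n)$, and*
$$\sup_{n'>n}\Big|\sum_{k=n+1}^{n'}\varepsilon_k^i\xi_k^i\Big|\le Kn^{-1/2}Y_i(n),\qquad n\ge1.$$
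*The same bound holds with $\phi$ in place of $\xi$ and a $\mathcal G$-measurable $K$.*

*Proof.* The first claim follows from (A2). Markov's inequality and the Borel–Cantelli lemma give $\max_{k\le2^j}|M_k^i|=O(j^22^{j/2})$, which implies the second.

The gains are monotone and at most $K/k$. Summation by parts therefore bounds every partial sum of $\varepsilon_k^i\phi_k^i$ within $(2^jn,2^{j+1}n]$ by $K(2^jn)^{-1}\max_{k\le2^{j+1}n}|M_k^i|$. Sum over $j$, and use $\sum_{k>n}\varepsilon_k^i|\psi_k^i|=o(n^{-1/2})$. ∎

We now compare the algorithm with a continuous system on a window $[p,p+T]$, where $T>0$ is fixed. Take either $h=b$, if $b$ is Lipschitz, or $h(x)=Dx$, if (A4) holds. For a continuous function $F$ of bounded variation with $F(p)=0$, let $Z$ solve
$$Z^i(s)=X^i(p)+a_i\int_p^sh^i(Z)\,du_i+F^i(s).$$
Define
$$\Xi^i(s)=\sum_{N_i(e^p)<k\le N_i(e^s)}\varepsilon_k^i\xi_k^i,\qquad B(p)=\sup_{t\le e^p}|b(x(t))|,$$
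and the stationary processes
$$\omega_\delta(p)=\delta+\sup_{p\le s\le p+T}U(s-\delta,s+\delta),$$
$$G(p)=\exp\Big\{C\Big[1+U(p-1,p+T+1)+\sum_i|g_i(p-1)|\Big]\Big\}.$$
The constant in $G$ is taken sufficiently large, independently of $\delta\in(0,1)$. Then $E\log G<\infty$, $\omega_\delta\le G$, and $\omega_\delta\downarrow0$ as $\delta\downarrow0$. By (2.2), for large $p$,
$$1/N_i(e^p)\le G(p)e^{-\alpha p}.\tag{3.1}$$

**Lemma 3.** *Almost surely, for each $\delta\in(0,1)$, all sufficiently large $p$ and all $F$,*
$$\sup|X-Z|\le G(p)\Big\{\omega_\delta(p)\big(|X(p)|+\operatorname{Var}F\big)+\sup|\Xi-F|+e^{-\alpha p}B(p)\Big\}.$$
*Suprema and total variations are taken over $[p,p+T]$.*

*Proof.* Put $U^*=1+U(p-1,p+T+1)$, $n_i=N_i(e^p)$ and $\bar\varepsilon=\max_i\varepsilon^i_{n_i+1}$. Put also
$$v_i(s)=\sum_{n_i<k\le N_i(e^s)}\varepsilon_k^i,\qquad w_i(s)=a_i[u_i(s)-u_i(p)].$$
Uniformly on the window, $v_i(s)=(a_i+o(1))\log(N_i(e^s)/n_i)+o(1)$. By (2.2), for large $p$,
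$$v_i+w_i\le CU^*,\qquad |v_i-w_i|\le C\omega_\delta(p)U^*,\qquad\bar\varepsilon\le\min\{\delta,C/\min_in_i\}.$$
For large $p$ we also have $|b(X)-h(X)|\le\delta|X|$ on the window. Gronwall's inequality gives
$$Z^*:=\sup|Z|+\operatorname{Var}Z\le e^{CU^*}\big(|X(p)|+\operatorname{Var}F\big).$$

Fix $i$. Write $s_k=\log\tau_k^i$ for $k>n_i$, and $s_{n_i}=p$. Only the first update of processor $i$ in the window can use a state read before $p$. Replacing that state by $X(p)$ costs at most $2\bar\varepsilon B(p)$. Up to this error, and with sums over $n_i<k\le N_i(e^s)$,
$$\begin{aligned}X^i(s)-Z^i(s)={}&\sum_k\varepsilon_k^i\big[b^i(X(s_{k-1}))-h^i(Z(s_{k-1}))\big]+\sum_k\varepsilon_k^i\big[h^i(Z(s_{k-1}))-h^i(Z(s_k))\big]\\&+\int_{(p,s]}h^i(Z)\,d(v_i-w_i)+\Xi^i(s)-F^i(s).\end{aligned}$$
In the first sum, each bracket is at most $C|X-Z|(s_{k-1})+\delta Z^*$ in absolute value. The second sum is at most $C\bar\varepsilon Z^*$, because the intervals $(s_{k-1},s_k]$ are disjoint. The integral is at most $C\omega_\delta U^*Z^*$, by integration by parts.

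Thus $\Delta(s)=\sup_{[p,s]}|X-Z|$ satisfies
$$\Delta(s)\le C\big\{\omega_\delta U^*Z^*+\sup|\Xi-F|+\bar\varepsilon B(p)\big\}+C\sum_i\int_{(p,s]}\Delta(z-)\,dv_i(z).$$
The discrete Gronwall inequality and (2.2) finish the proof, after the constant in $G$ is enlarged. ∎

Put $Y(p)=\sum_iY_i(N_i(e^p)\vee1)$. For $F=0$, Lemmas 2 and 3 and (3.1) give
$$\sup|X-Z|\le G(p)\omega_\delta(p)|X(p)|+KG(p)^2e^{-\alpha p/2}\big(Y(p)+B(p)\big).\tag{3.2}$$

**Lemma 4.** *Let $f$ be strongly convex with Lipschitz gradient, and let $\min f=f(0)=0$. Suppose $dZ^i=-\partial_if(Z)\,dw_i$ on $[p,q]$, with $w_i$ continuous and nondecreasing. Then $f(Z)$ is nonincreasing. If every $w_i$ increases by at least $1$, then*
$$f(Z(q))\le\theta f(Z(p)),$$
*where $\theta\in(0,1)$ depends only on $r$ and the convexity and Lipschitz constants.*

*Proof.* We have $df(Z)=-\sum_i(\partial_if(Z))^2dw_i$. The rescaling $f\mapsto\lambda^{-2}f(\lambda\,\cdot)$ preserves both constants, so we may assume $f(Z(p))=1$. Put $d=\nabla f(Z(p))$, so that $c\le|d|\le C$. Put
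$$\eta=1-f(Z(q))=\sum_i\int_p^q(\partial_if(Z))^2\,dw_i\le1.$$
Let $t_i$ be the first time at which $w_i$ has increased by $1$, and relabel so that $t_1\le\dots\le t_r$. We show by induction that $|d^j|\le C\eta^{2^{-j}}$.

Let $s\le t_j$ and $z=Z(s)-Z(p)$. The Cauchy–Schwarz inequality gives $|z^i|\le\sqrt\eta$ for $i\ge j$. If $j=1$, then $|z|\le C\sqrt\eta$. If $j>1$, strong convexity and $f(Z(s))\le1$ give $c|z|^2\le-d'z$. Hence $|z|\le C$, and the induction hypothesis gives $|z|^2\le C\eta^{2^{1-j}}$. In both cases $|z|\le C\eta^{2^{-j}}$.

At some $s\le t_j$ we have $|\partial_jf(Z(s))|\le\sqrt\eta$. The Lipschitz property now completes the induction. Since $|d|\ge c$, it follows that $\eta$ is bounded below. ∎

**Theorem 1.** *Assume (A1)–(A3).*

*(a) If (A4) holds and $\gamma<0$, then $x(t)=o(t^{-\kappa})$ a.s. for every $\kappa<\min(\alpha/2,-\gamma)$.*

*(b) Condition (A4) holds if $b(x)=Dx$ and $\gamma<0$. It also holds, for all $a_i>0$, if $b=-\nabla f$ with $f$ strongly convex and $\nabla f$ Lipschitz.*

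*Proof.* In each case we choose $T$, a number $\kappa\in(0,\alpha/2)$, a Lipschitz function $V(x)\asymp|x|$, and a stationary process $\rho(p)\le G(p)$ such that, for $F=0$,
$$V(Z(p+T))\le\rho(p)V(Z(p)),\qquad E\log\rho<-\kappa T.$$

In (a) and in the linear case, take $h(x)=Dx$, $V=|\cdot|$ and $\rho(p)=\|\Phi(p+T,p)\|$. By (2.3), any positive $\kappa<\min(\alpha/2,-\gamma)$ works for large $T$.

In the gradient case, take $h=b$ and $V=\sqrt{f-f(0)}$. Put $\rho(p)=\sqrt\theta$ if every $a_iu_i$ increases by at least $1$ on the window, and $\rho(p)=1$ otherwise. The first alternative has positive probability for large $T$. Lemma 4 then gives the requirement for small $\kappa$.

By (3.2), with $\Lambda=\rho+CG\omega_\delta$ and $p$ large,
$$V(X(p+T))\le\Lambda(p)V(X(p))+KG(p)^2e^{-\alpha p/2}\big(Y(p)+B(p)\big).\tag{3.3}$$
By monotone convergence, we can fix $\delta$ with $E\log\Lambda<-\kappa T$.

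Put $m_n=1+\sup_{t\le e^{nT}}|x(t)|$. In all cases $B(nT)\le Km_n$. The ergodic theorem gives, uniformly in $l\le n$,
$$\sum_{j=l}^{n-1}\log\Lambda(jT)=(n-l)E\log\Lambda+o(n).$$
Also $G(nT)$ and $Y(nT)$ are $e^{o(n)}$. Iterating (3.3) therefore gives $|X(nT)|\le Ke^{-\kappa'nT}m_n$ for some $\kappa'>\kappa$. Applying (3.2) inside the next window, we obtain for all large $n$
$$\sup_{[nT,(n+1)T]}|X|\le e^{-\kappa nT}m_n.$$
In particular $m_{n+1}\le\max(m_n,1+m_n/2)$ for large $n$, so $m_n$ is bounded. Thus $x(t)=O(t^{-\kappa})$, and both parts follow. ∎

## §4. Asymptotic Mixed Normality

Conditions (A1)–(A4) are in force, and $h(x)=Dx$. Put
$$\tilde X(s)=e^{\alpha s/2}X(s),\qquad\Psi(s,p)=e^{\alpha(s-p)/2}\Phi(s,p).$$
With $e_i$ the coordinate vectors, define for $0<T\le\infty$ the stationary matrix process
$$\Sigma_T(s)=\sum_{i:\,\alpha_i=\alpha}a_i^2\sigma_i^2\,e^{\alpha s}\int_{s-T}^s\Phi(s,z)e_ie_i'\Phi(s,z)'\,e^{-u_i(z)}\,du_i(z).\tag{4.1}$$
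Write $\Sigma=\Sigma_\infty(0)$. Only the slowest processors contribute noise to $\Sigma$, but all the clocks enter through $\Phi$.

For a fixed vector $\lambda$, write $\operatorname{ch}(H)=E[\exp(\sqrt{-1}\,\lambda'H)\mid\mathcal G]$. Tightness always refers to $s\to\infty$.

**Lemma 5.** *If $\gamma<-\alpha/2$, then $\Sigma$ is a.s. finite and $\tilde X(s)$ is tight.*

*Proof.* By (2.3) and Lemma 1, the interval $[-n-1,-n]$ contributes at most $e^{(2\gamma+\alpha+o(1))n}$ to $\Sigma$. This proves finiteness.

Use (3.3) with $V=|\cdot|$, choosing $T$ and $\delta$ so that $E\log\Lambda<-\alpha T/2$. The function $B$ is bounded, by (A4). Put $\Pi_j(s)=\prod_{l=1}^je^{\alpha T/2}\Lambda(s-lT)$.

Inequality (3.3) holds for $p$ beyond some random $p_0$. Iterate it backwards from $s$ until the interval $[p_0,p_0+T)$ is reached. On that interval $|\tilde X|\le K$. Since $G,Y\ge1$, we get for $s\ge p_0$
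$$|\tilde X(s)|\le K\sum_{j\ge1}\Pi_{j-1}(s)\,G(s-jT)^2\,Y(s-jT).$$
Without the factors $Y$, this series is $\mathcal G$-measurable, has a law independent of $s$, and is a.s. finite by the ergodic theorem. Lemma 2 gives $\sup_pE[Y(p)\mid\mathcal G]<\infty$. The conditional Markov inequality now proves tightness. ∎

**Lemma 6.** *Suppose $\tilde X(s)$ is tight, and fix $T<\infty$. There are random vectors $H_m(s)$ such that both*
$$\tilde X(s)-\Psi(s,s-T)\tilde X(s-T)-H_m(s)\quad\text{and}\quad\operatorname{ch}(H_m(s))-e^{-\lambda'\Sigma_T(s)\lambda/2}$$
*tend to zero in probability when first $s\to\infty$ and then $m\to\infty$. Each $H_m(s)$ is a linear function, with $\mathcal G$-measurable coefficients, of the $\phi_k^i$ with $N_i(e^{s-T})<k\le N_i(e^s)$.*

*Proof.* Put $p=s-T$, $n=e^{\alpha s}$, and
$$Q_n^i(l)=\sqrt n\sum_{k>nl}\varepsilon_k^i\phi_k^i.$$
For almost every schedule, these processes converge jointly in conditional law, locally uniformly in $l>0$, to
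$$a_i\sigma_i\int_l^\infty z^{-1}\,dW_i(z).\tag{4.2}$$
Indeed, on a compact range of $k/n$ in $(0,\infty)$ this follows from (A2) by summation by parts, since the monotone functions $n\varepsilon^i_{[nl]}$ converge uniformly to $a_i/l$. By Lemma 2, the terms with $k>nl_1$ contribute $O_P(l_1^{-1/2})$.

For $z\in[p,s]$, put $l_i(z)=N_i(e^z)/n$ and
$$\tilde\Xi^i(z)=Q_n^i(l_i(p))-Q_n^i(l_i(z)).$$
By (3.1) and $\psi_k^i=o(k^{-1/2})$, we have $\sup|\sqrt n\,\Xi-\tilde\Xi|\to0$ in probability.

If $\alpha_i>\alpha$, then $n/N_i(e^p)\to0$, so $\sup|\tilde\Xi^i|\to0$ in probability by Lemma 2. If $\alpha_i=\alpha$, then (2.2) gives
$$\sup_{p\le z\le s}|\log l_i(z)-(u_i(z)-\alpha s)|\to0\quad\text{in probability},\tag{4.3}$$
and $u_i(s+\cdot)-\alpha s$ has the law of $u_i$. Consequently the processes $\tilde\Xi(s+\cdot)$ on $[-T,0]$ are tight, with continuous limit points.

Let $z_j=p+jT/m$, and let $\sqrt nF$ interpolate $\tilde\Xi$ linearly between these points. For fixed $m$, $\sqrt n\operatorname{Var}F$ is tight. Also $\sqrt n\sup|\Xi-F|\to0$ in probability as $s\to\infty$ and then $m\to\infty$. Variation of constants gives $\sqrt nZ(s)=\Psi(s,p)\tilde X(p)+H_m(s)$, where
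$$H_m(s)=\sum_{j=1}^m\bar\Phi_j\big[\tilde\Xi(z_j)-\tilde\Xi(z_{j-1})\big],\qquad\bar\Phi_j=\frac mT\int_{z_{j-1}}^{z_j}\Phi(s,z)\,dz.$$
Multiply the bound of Lemma 3 by $\sqrt n$. Letting $s\to\infty$, $\delta\to0$ and $m\to\infty$, in that order, proves the first assertion.

The limit (4.2) is continuous. Hence the conditional characteristic function of a finite linear combination of values of $Q_n$ converges uniformly over compact sets of coefficients and of evaluation points in $(0,\infty)$. The $\bar\Phi_j$, and the $\log l_i(z_j)$ with $\alpha_i=\alpha$, are $\mathcal G$-measurable and tight.

Together with (4.3), this shows that $\operatorname{ch}(H_m(s))$ differs by $o_P(1)$ from the centered normal characteristic function with covariance
$$\sum_{i:\,\alpha_i=\alpha}a_i^2\sigma_i^2e^{\alpha s}\sum_{j=1}^m\bar\Phi_je_ie_i'\bar\Phi_j'\big(e^{-u_i(z_{j-1})}-e^{-u_i(z_j)}\big).$$
The difference between this matrix and $\Sigma_T(s)$ has a law independent of $s$. It tends to zero as $m\to\infty$, by continuity of $\Phi$. ∎

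Call an interval a *round* if every $u_i$ is nonconstant on it. Two further conditions will be used.

**(A5)** All $\alpha_i$ are equal and all $\sigma_i$ are positive.

**(A6)** $\psi_k^i=0$, and the $\phi_k^i$ are independent given $\mathcal G$.

Under (A5), *$\Sigma_T(s)$ is positive definite whenever $[s-T,s]$ is a round.* To see this, suppose $\lambda'\Sigma_T(s)\lambda=0$ and put $v(z)=\Phi(s,z)'\lambda$. Then $v^i=0$ almost everywhere for $du_i$, for each $i$. Hence $dv=-D'\operatorname{diag}(a_i\,du_i)v=0$. So $v\equiv\lambda$, which forces $\lambda=0$. Since $u_i(-\infty)=-\infty$, it follows that $\Sigma$ is positive definite whenever it is finite.

**Theorem 2.** *Assume (A1)–(A4).*

*(a) If $\gamma<-\alpha/2$, then*
$$\big(\Sigma_\infty(\log t),\ t^{\alpha/2}x(t)\big)\xrightarrow{D}\big(\Sigma,\ \Sigma^{1/2}\zeta\big),$$
*where $\zeta\sim N(0,I)$ is independent of $\Sigma$.*

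*(b) If (A5) and (A6) hold and $\gamma\ge-\alpha/2$, then $t^{\alpha/2}x(t)$ is not tight as $t\to\infty$.*

*(c) If $\alpha_i=\alpha<1$ and $\sigma_i>0$ for some $i$, then $E\Sigma_{ii}=\infty$. The limit in (a) then has infinite variance and is not normal.*

*Proof.* (a) Lemma 5 allows us to use Lemma 6. As $T\to\infty$ through the integers, both $\Psi(s,s-T)$ and $\Sigma_\infty(s)-\Sigma_T(s)$ tend to zero in probability, uniformly in $s$ by stationarity. The tightness bound for $\tilde X(s-T)$ as $s\to\infty$ does not depend on $T$. Therefore
$$\operatorname{ch}(\tilde X(s))-e^{-\lambda'\Sigma_\infty(s)\lambda/2}\to0\quad\text{in probability}.\tag{4.4}$$
Multiply by a bounded continuous function of $\Sigma_\infty(s)$ and take expectations.

(b) Suppose $\tilde X(s)$ is tight. By (A6), $H_m(s)$ and $X(s-T)$ are independent given $\mathcal G$. Lemma 6 thus gives, for every $T$,
$$\limsup_{s\to\infty}\big|E\exp(\sqrt{-1}\,\lambda'\tilde X(s))\big|\le Ee^{-\lambda'\Sigma_T(0)\lambda/2}.$$
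By tightness, the left side tends to $1$ as $\lambda\to0$. Take $\lambda$ along a coordinate axis, let $T\to\infty$, and then let $\lambda\to0$. This shows that $\Sigma$ is a.s. finite, hence positive definite.

From (4.1),
$$\Sigma_\infty(s)=\Sigma_1(s)+\Psi(s,s-1)\Sigma_\infty(s-1)\Psi(s,s-1)'.$$
Consequently the stationary process
$$\varrho(s)=\big\|\Sigma_\infty(s)^{-1/2}\,\Psi(s,s-1)\,\Sigma_\infty(s-1)^{1/2}\big\|$$
is at most $1$. It is less than $1$ when $[s-1,s]$ is a round, which has positive probability. So $E\log\varrho<0$. Moreover,
$$\|\Psi(0,-n)\|\le\|\Sigma^{1/2}\|\,\|\Sigma_\infty(-n)^{-1/2}\|\prod_{j=0}^{n-1}\varrho(-j).$$
The middle factor has a law independent of $n$. The ergodic theorem and (2.3) now give $\gamma+\alpha/2<0$, contrary to the hypothesis.

(c) Choose $\eta>0$ so that $U(p,q)\le2\eta$ implies $\|\Phi(q,p)-I\|\le1/2$. Put
$$l=L_i(1),\qquad p=\log S_i(e^{-\eta}l),\qquad q=\log S_i(l-).$$
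The clock $u_i$ increases by $\eta$ on $[p,q]$ and is constant on $[q,0]$. In particular, $e_i'\Phi(0,q)=e_i'$.

Let $A=\{q-p\le\eta/(2r)\}$. Given $S_i$, on $A$ the total increase of the other clocks over $[p,q]$ has mean at most $\eta/2$. With conditional probability at least $1/2$ it is at most $\eta$, and then
$$\Sigma_{ii}\ge\tfrac14a_i^2\sigma_i^2(e^\eta-1)/l.$$
The compensation formula for the jump of $S_i$ across $1$ gives
$$E[l^{-1};A]\ge c_i\int_0^\infty z^{-1}P\big(S_i(z)<1,\ S_i(z)\le e^{\eta/(2r)}S_i(e^{-\eta}z)\big)\,dz.$$
By scaling, the probability tends to a positive constant as $z\downarrow0$. The integral therefore diverges. ∎

**Corollary 1.** *Assume (A1)–(A4) with all processors regular, and put $A=\operatorname{diag}(a_i)D$. If all eigenvalues of $A$ have real part below $-1/2$, then $\sqrt t\,x(t)\xrightarrow{D}N(0,\Sigma)$, where*
$$(A+\tfrac12I)\Sigma+\Sigma(A+\tfrac12I)'=-\operatorname{diag}(a_i^2\sigma_i^2\mu_i).$$

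*Proof.* Here $\Phi(s,p)=e^{(s-p)A}$, and (4.1) is the integral form of this equation. ∎

**Remark.** With $a_i=1/\mu_i$, the eigenvalue condition of [1] implies that of Corollary 1.

For $D=-\operatorname{diag}(d_i)$ we obtain $\Sigma_{ii}=\sigma_i^2/(2d_i-\mu_i)$. Theorem 2 of [1] prints an additional factor $1/\mu_i$. Constant computation times reduce the algorithm to the classical one and confirm the value given here. For nondiagonal $D$ our formula also differs from [1, Theorem 3], because a change of basis does not commute with componentwise updating.

For general clocks and $D=-\operatorname{diag}(d_i)$, we have $\gamma=-\min_ia_id_i\alpha_i$. If $\gamma<-\alpha/2$, the only nonzero entries of $\Sigma$ are
$$\Sigma_{ii}=\frac{a_i^2\sigma_i^2}{(2a_id_i-1)L_i(1)},\qquad\alpha_i=\alpha.$$

A normal limit can be recovered by normalizing with the observed schedule. Let $\Gamma(t)$ be the conditional covariance, given $\mathcal G$, of the solution of (2.1) with $b(x)=Dx$, $x(0)=0$ and independent $N(0,\sigma_i^2)$ noise. It is determined by $D$, the $\sigma_i$, and the update times and gains up to $t$. No knowledge of $\alpha$ or the $c_i$ is needed.

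**Corollary 2.** *If (A1)–(A5) hold and $\gamma<-\alpha/2$, then $\Gamma(t)^{-1/2}x(t)\xrightarrow{D}N(0,I)$.*

*Proof.* The auxiliary linear recursion satisfies (A4) by Theorem 1(b), and it is exactly normal given $\mathcal G$. Applying (4.4) to it gives $t^\alpha\Gamma(t)-\Sigma_\infty(\log t)\to0$ in probability. Since $\Sigma$ is positive definite, $\Gamma(t)$ is invertible with probability tending to one. Theorem 2(a) and Slutsky's lemma give the result. ∎

## §5. The Choice of Gains

With regular processors and symmetric negative definite $D$, large gains always achieve $\gamma<-1/2$. With heavy processors, the possibility of achieving $\gamma<-\alpha/2$ depends on
$$\beta=\sum_{i=1}^r(1-\alpha_i).$$
Let $R$ be the supremum of the number of nonoverlapping rounds in $[0,1]$. We will use one observation twice: if $s<1$ and no clock is constant immediately to the right of $s$, then $R=\infty$. Indeed, by continuity one can then choose infinitely many nonoverlapping rounds decreasing to $s$.

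**Lemma 7.** *$ER<\infty$ if and only if $\beta>1$.*

*Proof.* For a heavy processor, the overshoot $S_i(L_i(1))-1$ has the generalized arcsine density $\pi^{-1}\sin(\pi\alpha_i)\,z^{-\alpha_i}(1+z)^{-1}$, $z>0$; see [15, Chapter III]. Hence $u_i$ is nonconstant on a given interval of length $\ell\le2$ with probability $\asymp\ell^{1-\alpha_i}$. In particular, a fixed point a.s. lies outside the support of $du_i$. By independence, the interval is a round with probability $\asymp\ell^\beta$.

A round in $[0,1]$ with length in $(2^{-m-1},2^{-m}]$ lies in some $[j2^{-m},(j+2)2^{-m}]$ with $0\le j<2^m$. That interval is itself a round and contains at most four such nonoverlapping rounds. Thus
$$ER\le C\sum_{m\ge0}2^{m(1-\beta)},$$
which is finite if $\beta>1$.

Now suppose $\beta\le1$ and $ER<\infty$. Let $R^{(n)}$ count the rounds among the intervals $[j/n,(j+1)/n]$, $0\le j<n$. Then $R^{(n)}\le R$ and $ER^{(n)}\ge cn^{1-\beta}$. This forces $\beta=1$, so there are at least two heavy processors.

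By dominated convergence, with positive probability $R^{(n)}\ge1$ for infinitely many $n$. On this event the supports of all the $du_i$ have a common point $s\in[0,1]$, and a.s. $s<1$. Since $R<\infty$, some clock $u_j$ is constant immediately to the right of $s$. This clock is heavy, and $s$ is the left endpoint of one of its countably many maximal intervals of constancy. A second heavy clock is independent of $u_j$, so a.s. its support contains none of these endpoints. This is a contradiction. ∎

**Theorem 3.** *Assume (A1).*

*(a) If $\beta\le1$ and $D$ is symmetric negative definite, then $\gamma\to-\infty$ as $\min_ia_i\to\infty$.*

*(b) If $\beta>1$, then for every $\eta>0$ there is a symmetric negative definite $D$ such that $\gamma>-\eta$ for all $a_1,\dots,a_r>0$.*

*Proof.* (a) Put $a=\min_ia_i$. Let $R_a$ be the largest number of nonoverlapping subintervals of $[0,1]$ on each of which every $u_i$ increases by at least $1/a$. Apply Lemma 4 to $f(x)=-x'Dx/2$, and use (2.3) in the norm $\sqrt f$. This gives
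$$\gamma\le\tfrac12(\log\theta)\,ER_a,$$
with $\theta$ independent of the gains. As $a\to\infty$, we have $R_a\uparrow R$, and $ER=\infty$ by Lemma 7.

(b) Here $r\ge2$. Let $\mathbf 1$ be the vector of ones. For $0<\nu<1$, put
$$D=-I+\frac{\nu}{r-1}(\mathbf 1\mathbf 1'-I),\qquad\chi=\frac{\nu}{r-1-\nu(r-2)}\in(0,1).$$
The eigenvalues of $D$ are $\nu-1$ and $-1-\nu/(r-1)$, both negative. Its off-diagonal entries are nonnegative, so $\Phi$ has nonnegative entries.

Suppose $u_j$ is constant on $[p,q]$. Let $z^j=1$ and $z^i=\chi$ for $i\ne j$. Then $(Dz)^i=0$ for $i\ne j$, so $\Phi(q,p)z=z$ whatever the gains are. Componentwise, therefore,
$$\Phi(q,p)\mathbf 1\ge z\ge\chi\mathbf 1.$$

Put $s_0=0$. Let $s_{n+1}$ be the largest $s\le1$ such that some clock is constant on $[s_n,s]$. Since $R<\infty$ a.s., we have $s_{n+1}>s_n$ as long as $s_n<1$. If $s_{n+1}<1$, then $[s_n,s_{n+2}]$ is a round. The construction thus reaches $1$ in at most $2R+1$ steps, and
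$$\Phi(1,0)\mathbf 1\ge\chi^{2R+1}\mathbf 1.$$
Multiply these bounds over successive unit intervals and take expected logarithms. By (2.3),
$$\gamma\ge(2ER+1)\log\chi.$$
The right side does not depend on the gains, and it tends to $0$ as $\nu\uparrow1$. ∎

Combining Theorems 1(b), 2 and 3 gives the threshold.

**Corollary 3.** *Assume (A1), (A2), (A5) and (A6), and let $b(x)=Dx$.*

*If $\alpha\ge1-1/r$, then for every symmetric negative definite $D$ and all sufficiently large $a_1,\dots,a_r$, the error $t^{\alpha/2}x(t)$ converges in law to $\Sigma^{1/2}\zeta$.*

*If $\alpha<1-1/r$, there is a symmetric negative definite $D$ for which $x(t)\to0$ a.s. but $t^{\alpha/2}x(t)$ is not tight, for every choice of $a_1,\dots,a_r>0$.*

**Remark.** We have no closed formula for $\gamma$ when there are heavy processors and $D$ is general. The converse in Theorem 2(b) is proved only under (A5) and (A6). Heavy tails with a nonconstant slowly varying factor, and infinite-mean tails of index exactly $1$, are not covered.
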